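\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Certifying Near-Optimal Reach-Avoid Probabilities for Linear Systems with Brownian Noise via Control Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmid, Choi, So and Fan certify a lower bound on the reach-avoid probability of a linear system whose Model Predictive Controller is commanded by Dynamic Programming on a grid. They do not bound its distance from the achieved probability or from the optimum. We bound both gaps for a modified architecture. We assume that the specification concerns states driven by nondegenerate Brownian noise, and that the inputs and the remaining, noise-free states obey compact convex constraints. For fixed sampling times and grid size $\zeta$, the certificate is accurate to $O(\zeta^2\log(1/\zeta))$, plus a rounding term that vanishes if the noise-free states return to rest after each command. Suppose further that the constraints are strictly feasible, the noise-free states are gridded, and the commands include a fine net of constant inputs. Then the certificate is within an additional $O(\Delta^{1/2})$ of the optimum over all causal continuous-time controllers, where $\Delta$ is the command period. This term becomes $O(\Delta)$ if the input acts only through the noise-free states. The bounds are uniform over all compact safe and target sets in a given ball, with no boundary regularity. In this generality, the exponent $1/2$ cannot be improved.
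\end{abstract}

\section{Introduction}
A safety certificate is most useful when it is nearly tight. If the certified probability is small, a designer needs to know whether the task is hard, the controller poor, or the analysis loose.

Schmid, Choi, So and Fan \cite{source} let a policy obtained by Dynamic Programming (DP) send references to a Model Predictive Controller (MPC). They erode the safe and target sets and replace each successor cell by its worst neighbor. Their main result \cite[Theorem IV.4]{source} is that the resulting value $\tilde V_0(c_0)$ does not exceed the achieved reach-avoid probability. The gap can be large: one of their scenarios has a certificate of $0.003$ and an empirical success rate of $0.44$. Two lines of work address gaps of this kind.

The first studies finite abstractions of discrete-time systems. Lipschitz transition densities give errors of first order in the grid size \cite{abate}, and smoother densities allow higher-order interpolation \cite{soudjani}. Gracia and Lahijanian \cite{gracia1,gracia2} prove asymptotic optimality of set-valued abstractions, for finitely many inputs and regions with boundaries of measure zero. When the specification is monitored in continuous time, however, the kernel itself depends on the obstacles, and its regularity is not uniform in their shape.

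The second line discretizes controlled diffusions. For Lipschitz costs on the whole space, Krylov \cite{krylov} showed that inputs held for a time $\Delta$ lose $O(\Delta^{1/6})$. Jakobsen, Picarelli and Reisinger \cite{jpr} improved this to $O(\Delta^{1/4})$; see \cite{bayraktar} for finite-state models. The error bounds for bounded domains in \cite{dong,picarelli} assume a barrier function at the boundary. These results do not cover our problem, which combines an indicator payoff, arbitrary compact sets and hard constraints on noise-free states.

\textbf{Problem Formulation.}
Following \cite{source}, we split the state $x=(y,z)$ into a stochastic part $y\in\R^{n_s}$ and a noise-free part $z\in\R^{n_d}$,
\begin{subequations}\label{sys}
\begin{align}
dy&=(A_1y+A_2z+B_1u)\,dt+E_1\,dW, & y(0)&=y_0,\label{sysy}\\
\dot z&=A_4z+B_2u, & z(0)&=z_0.\label{sysz}
\end{align}
\end{subequations}
The input set $\cU$ and the constraint set $\cG\ni z_0$ are compact and convex. The target and safe sets $\cT\subseteq\cS\subseteq\R^{n_s}$ are arbitrary compact subsets of the ball of radius $M$ about the origin. The events of having reached the target, and of being undecided, are
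\[
\mathsf R_t=\{\exists\tau\in[0,t]:\ y([0,\tau))\subseteq\cS,\ y(\tau)\in\cT\},\qquad
\mathsf U_t=\{y([0,t])\subseteq\cS\setminus\cT\}.
\]
A \emph{controller} is a progressively measurable $\cU$-valued process on any filtered space on which $W$ is a standard Brownian motion. This allows continuous measurements, memory and randomization. A controller is \emph{feasible} if $z([0,T])\subseteq\cG$ almost surely. Our benchmark is
\begin{equation}\label{opt}
V^\star=\sup\{\Pb(\mathsf R_T)\mid u\text{ is a feasible controller}\}.
\end{equation}

\begin{assumption}[Noise]\label{noise}
$E_1E_1^\top\succ0$. We choose the coordinates of $y$ so that the noise term in \eqref{sysy} is $dW$.
\end{assumption}

\begin{assumption}[Strict Feasibility]\label{slater}
There are $\gamma>0$ and a measurable input $u^{\rm f}:[0,T]\to\cU$ whose trajectory $z^{\rm f}$ stays at distance at least $\gamma$ from the complement of $\cG$.
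\end{assumption}

Assumption \ref{noise} holds throughout unless stated otherwise. The one-sided bound of \cite{source} does not need it, but our comparison with $V^\star$ fails without it (Section \ref{sec_examples}). Assumption \ref{slater} is used only for that comparison.

\textbf{Running Example.}
For the quadcopter of \cite{source}, $y$ is the horizontal position and $z$ collects the other ten states. Gaussian noise drives both components of $y$, and $B_1=0$. Hovering verifies Assumption \ref{slater} if the vehicle starts at rest in the interior of $\cG$.

\textbf{Contributions.}
\begin{itemize}
\item We give a two-sided certificate whose gridding error is of second order, up to a logarithm, for all compact sets. It is compatible with the reduction of the DP to $n_s$ dimensions in \cite{source}.
\item Under strict feasibility, and with a sufficiently rich command set that also grids $z$, we bound the distance to $V^\star$. The sampling error is $O(\Delta^{1/2})$, and $O(\Delta)$ if $B_1=0$.
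\item We show that $1/2$ is the best exponent valid uniformly over the sets. We also show that the certificate of \cite{source} can lose first order on intervals, and can be zero on every grid for compact sets on which success has positive probability.
\end{itemize}

Section \ref{sec_back} collects two tools and Section \ref{sec_arch} describes the architecture. Section \ref{sec_bounds} leads to the main theorem. Section \ref{sec_examples} gives the lower bounds and Section \ref{sec_concl} concludes.

\textbf{Mathematical Notation.}
We write $[N]=\{0,\dots,N-1\}$, $\Ball_r$ for the closed Euclidean ball of radius $r$, and $\oplus,\ominus$ for the Minkowski sum and Pontryagin difference. The filtration is $(\cF_t)$. The density of $\mathcal N(0,sI)$ is $\varphi_s$, and $P_sg=\varphi_s*g$. Positive constants $C,c$ may change between occurrences. They depend only on the system matrices, $\cU,\cG,T,M$ and, where Assumption \ref{slater} is used, $\gamma$. They do not depend on the shapes of $\cS$ and $\cT$, the commands, or any discretization parameter.

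\section{Background}\label{sec_back}
\textbf{Change of Drift.}
We compare controllers by changing the measure while keeping the path, as in the weak formulation of stochastic control \cite{benes}. The following standard estimate also holds conditionally on the past at a stopping time.

\begin{lemma}[Proof in Appendix \ref{app_basic}]\label{girsanov}
Let $dy=b\,dt+dW$ under $\Pb$, and let $b'$ be progressively measurable with $\|b-b'\|\le\mu$ on $[0,t]$. There is an equivalent measure $\Pb'$ under which $dy=b'dt+dW'$ on $[0,t]$, where $W'$ is a Brownian motion for the same filtration. For every event $E$,
\[
|\Pb(E)-\Pb'(E)|\le\tfrac12\mu\sqrt t,\qquad \Pb(E)\le2\Pb'(E)+\mu^2t,
\]
and the same holds with the measures exchanged.
\end{lemma}

\textbf{Regular Pairs.}
Call $(\cS,\cT)$ \emph{regular} if both sets are closures of open sets with smooth boundary and $\cT\subseteq\operatorname{int}\cS$. Given any compact pair and $\epsilon=4^{-m}$, $m\ge1$, regular level sets of smooth cutoff functions provide a regular pair with
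\[
\cT\oplus\Ball_\epsilon\subseteq\cT^m\subseteq\cT\oplus\Ball_{2\epsilon},\qquad
\cS\oplus\Ball_{3\epsilon}\subseteq\cS^m\subseteq\cS\oplus\Ball_{4\epsilon}.
\]
These sets decrease and lie in $\Ball_{M+1}$. On every continuous path, the corresponding events satisfy
\begin{equation}\label{limit}
\one_{\mathsf R_t^m}\to\one_{\mathsf R_t},\qquad \one_{\mathsf U_t^m}\to\one_{\mathsf U_t}.
\end{equation}
Indeed, if $\tau_m$ witnesses $\mathsf R^m_t$ for every $m$, any limit point of $(\tau_m)$ witnesses $\mathsf R_t$. Moreover, a compact path that avoids $\cT$ eventually avoids $\cT^m$. We may therefore work with regular pairs, provided that no constant depends on their smoothness.

\section{Architectures with Stored Noise-Free States}\label{sec_arch}
Let $\Delta=T/N$, $\delta=\Delta/J$ and $t_k=k\Delta$. Commands are issued with period $\Delta$ and inputs are updated with period $\delta$. A regular grid partitions $\R^{n_s}$ into half-open cubes $\cH_i$ of side $\zeta$ with centers $c_i$. We assume $\zeta^2\le\delta\le\Delta\le1$.

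\subsection{Model Predictive Tracking Controller}
The controller stores a copy $\hat z$ of $z$. This copy follows \eqref{sysz} within each step. At time $t_k$ it is rounded, by at most $\xi\ge0$, to a \emph{node} $\hat z_k$ in a finite set $\cZ_k\subseteq\cG$, where $\cZ_0=\{z_0\}$. Connecting finitely many nodes is the idea of maneuver automata \cite{frazzoli}, and storing an abstract state is usual in controller refinement \cite{haesaert}. Set
\[
r=Ne^{\|A_4\|T}\xi .
\]
A \emph{command} $a$ consists of weights $Q\succeq0$, $R\succ0$, a next node $z^+(a)\in\cZ_{k+1}$, and references $x^{\rm ref}_l,u^{\rm ref}$. The references may depend on the cell containing $y(t_k)$. At time $t_k+j\delta$, the MPC solves
\begin{equation}\tag{MPC}\label{mpc}
\begin{aligned}
\min_{v_j,\dots,v_{J-1}\in\cU}\quad&\sum_{l=j}^J\|p(l\delta)-x_l^{\rm ref}\|_Q^2+\sum_{l=j}^{J-1}\|v_l-u^{\rm ref}\|_R^2\\
\text{s.t.}\quad&p^z([j\delta,\Delta])\subseteq\cG\ominus\Ball_r,\qquad\|p^z(\Delta)-z^+(a)\|\le\xi,
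\end{aligned}
\end{equation}
and holds $v_j$ for a time $\delta$. Here $p=(p^y,p^z)$ is the noise-free trajectory of \eqref{sys} under the held inputs, with $p(j\delta)$ equal to the current $(y,\hat z)$. At $j=0$ only, $y$ is replaced by the center of its cell. The robust MPC of \cite{source} instead subtracts the propagated initial offset at every sub-step.

The feasible set of \eqref{mpc} does not depend on $y$. A \emph{library} assigns to every $k\in[N]$ and $\hat z\in\cZ_k$ a nonempty finite set $\cA_k(\hat z)$ of commands that are feasible at $j=0$. The \emph{nominal model} is the closed loop with $\hat z$ in place of $z$ in \eqref{sysy}.

\begin{proposition}[Proof in Appendix \ref{app_basic}]\label{feas}
For any library and choice of commands, \eqref{mpc} remains feasible, $\|z-\hat z\|\le r$, and $z([0,T])\subseteq\cG$. For a policy that selects commands by step, cell and node, the success probabilities in \eqref{sys} and in the nominal model differ by at most $\frac12\|A_2\|r\sqrt T$.
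\end{proposition}

\subsection{Command Libraries}
A \emph{rest-to-rest} library has $z_0=0$, $\cZ_k=\{0\}$ and $\xi=r=0$. This is the choice made for the quadcopter in \cite{source}. Its DP has dimension $n_s$.

To compete with $V^\star$ we need more commands. Fix a finite $\Delta$-net $\cU_\Delta\subseteq\cU$. A \emph{hold command} has $Q=0$ and a fixed $u^{\rm ref}\in\cU_\Delta$ whose constant input is feasible in \eqref{mpc}. The MPC then applies exactly this input.

Start from $\{z_0\}$. At each step, form all points reached from the current nodes by holding an element of $\cU_\Delta$. Take a maximal $\xi$-separated subset as the next nodes, and assign each point a node within distance $\xi$. Every sequence in $\cU_\Delta^N$ now generates a path $\hat z$. A library is \emph{complete} if it contains the nodes and hold commands along every sequence whose path stays in $\cG\ominus\Ball_r$. These are found by a backward sweep over the nodes. A complete library may contain any other commands as well.

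\section{Abstraction and Two-Sided Error Bounds}\label{sec_bounds}
\subsection{Averaged Gridding Abstraction}
We leave $\cS$ and $\cT$ unchanged and represent each cell by its uniform distribution, as in Ulam's method \cite{ulam,saldi}. Let $\Pi g$ be the function equal on each cell to the mean of $g$ over that cell. Let $\E_{p,\hat z,a}$ refer to one step of the nominal model from $(p,\hat z)$ under command $a$. With $\hat V_N=0$, compute
\begin{subequations}\label{dp}
\begin{align}
G_k(p,\hat z,a)&=\E_{p,\hat z,a}\big[\one_{\mathsf R_\Delta}+\one_{\mathsf U_\Delta}\hat V_{k+1}(y(\Delta),z^+(a))\big],\\
\hat V_k(\cdot,\hat z)&=\max_{a\in\cA_k(\hat z)}\Pi G_k(\cdot,\hat z,a),\qquad1\le k<N,\\
\hat V_0&=\max_{a\in\cA_0(z_0)}G_0(y_0,z_0,a).
\end{align}
\end{subequations}
Only cells meeting $\cS$ matter, so this is DP on a finite Markov Decision Process. Let $\pi$ be a maximizing policy. It depends only on the step, cell and node.

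The error made at $t_k$ involves the sub-steps just before and after $t_k$. During a sub-step, the nominal model is
\begin{equation}\label{ou}
dy=(A_1y+v(t))\,dt+dW,
\end{equation}
where $v=A_2\hat z+B_1u$, the input $u\in\cU$ is constant, and $\hat z$ solves \eqref{sysz} within $\cG$. We call such a deterministic function $v$ a \emph{step drift}. It is bounded by $C$ and $C$-Lipschitz. Let $\mathcal V$ be the class of functions
\[
g(p)=\E\big[\one_{\mathsf R_\delta}+\one_{\mathsf U_\delta}\phi(y(\delta))\mid y(0)=p\big]
\]
obtained from any step drift and any Borel $\phi:\R^{n_s}\to[0,1]$. Define
\[
\sigma=\frac{\zeta^2}{\delta}\log\frac{e\delta}{\zeta^2}.
\]

\begin{lemma}[Proof in Appendix \ref{app_grid}]\label{grid}
Let $f(q)\,dq=\Pb(\mathsf U_\delta,\ y(\delta)\in dq)$ for some step drift and some initial point in $\cS$.
\begin{enumerate}
\item[(a)] For any choice of $g_i\in\mathcal V$ for each cell, $\big|\sum_i\int_{\cH_i}f\,(g_i-\Pi g_i)\big|\le C\sigma$.
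\item[(b)] For any finite family $(g_a)\subseteq\mathcal V$, $\int f\,(\max_ag_a-\max_a\Pi g_a)\le C\sigma$.
\end{enumerate}
\end{lemma}

A function in $\mathcal V$ can vary between $0$ and $1$ inside one cell, so there is no pointwise version of this lemma. The proof uses that such variation is caused by paths that are decided shortly before or after $t_k$, and that these paths are rare.

\subsection{Sampling of Continuous-Time Controllers}
Set $\alpha=1$ if $B_1=0$, and $\alpha=1/2$ otherwise.

\begin{proposition}[Proof in Appendix \ref{app_sample}]\label{sample}
Let $(\cS,\cT)$ be regular. For every feasible controller $u$, there is a controller $u'$, constant on each $[t_k,t_{k+1})$, whose success probability is at least that of $u$ minus $C\Delta^\alpha$. Its trajectory satisfies $z'([0,T])\subseteq\cG\oplus\Ball_{C\Delta^\alpha}$ almost surely.
\end{proposition}

Applying the average of $u$ one step late moves the path by $O(\Delta)$. For general sets this alone proves nothing, since an arbitrarily small displacement can change the outcome. We instead move a single idle step through the horizon. Each exchange costs about $\sqrt\Delta$ times the probability of a decision near that step, and these probabilities have a bounded sum.

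\subsection{Certified Reference Generator}
For $1\le k<N$, define the residual and its largest one-step mean,
\begin{align*}
e_k(p,\hat z)&=G_k(p,\hat z,\pi_k(p,\hat z))-\hat V_k(p,\hat z),\\
\beta_k&=\sup_{p\in\cS,\ \hat z\in\cZ_{k-1},\ a\in\cA_{k-1}(\hat z)}\big|\E_{p,\hat z,a}[\one_{\mathsf U_\Delta}e_k(y(\Delta),z^+(a))]\big|.
\end{align*}
The worst case is taken after the noise has averaged the residual. Our certificate is
\begin{equation}\label{cert}
\underline V=\hat V_0-\varepsilon,\qquad\varepsilon=\sum_{k=1}^{N-1}\beta_k+\tfrac12\|A_2\|r\sqrt T.
\end{equation}
Let $V_0$ be the reach-avoid probability of \eqref{sys} under $\pi$ and \eqref{mpc}.

\begin{theorem}[Proof in Appendix \ref{app_main}]\label{main}
Let Assumption \ref{noise} hold, let $\cT\subseteq\cS\subseteq\Ball_M$ be compact, and let $\zeta^2\le\delta\le\Delta\le1$.
\begin{enumerate}
\item[(i)] For every library, the architecture is a feasible controller, and
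\[
\underline V\le V_0\le\underline V+2\varepsilon,\qquad\varepsilon\le C(N\sigma+r).
\]
No policy that selects commands from this library by step, cell and node achieves more than $\underline V+C(N\sigma+r)$.
\item[(ii)] If Assumption \ref{slater} holds and the library is complete, then
\[
\underline V\le V_0\le V^\star\le\underline V+C(\Delta^\alpha+N\sigma+r).
\]
\end{enumerate}
\end{theorem}

\subsection{Computational Remarks}
For a rest-to-rest library with fixed $N$ and $J$, accuracy $\epsilon$ in (i) takes $O((\epsilon^{-1}\log(1/\epsilon))^{n_s/2})$ cells. A first-order bound calls for order $\epsilon^{-n_s}$ cells.

For accuracy $O(\epsilon)$ in (ii) with fixed $J$, it suffices to take $\Delta\asymp\epsilon^2$, $\xi\asymp\epsilon^3$ and $\zeta^2\asymp\epsilon^5/\log(1/\epsilon)$. The hold commands use $O(\xi^{-n_d})$ nodes per step. The model size is thus polynomial in $1/\epsilon$ in fixed dimension, but the reduction to $n_s$ dimensions is given up.

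As in the theorem of \cite{source}, transition probabilities are taken to be exact. The $\beta_k$ are suprema over a continuum, and any upper bounds on them keep \eqref{cert} valid. The proof supplies $\beta_k\le C\sigma$; we have not evaluated this constant numerically.

\section{Analytical Examples}\label{sec_examples}
\subsection{Limits of Sampled Control}
\begin{proposition}[Proof in Appendix \ref{app_ex}]\label{lower}
Consider $dy_1=u\,dt+dW_1$, $dy_2=dW_2$, with $\cU=[-1,1]$, $y_0=0$, $T=1$ and $n_d=0$. For every sufficiently small $\delta$, there are compact sets $\cT\subseteq\cS\subseteq\Ball_1$ on which every controller with input constant on $[0,\delta)$ achieves at most $V^\star-c\sqrt\delta$.
\end{proposition}

For fixed $J$, the exponent $1/2$ in Theorem \ref{main} is therefore optimal among bounds uniform over the sets, whatever method synthesizes the sampled controller.

Assumption \ref{noise} cannot simply be dropped. Take $\dot y_1=y_2+u$ and $dy_2=-y_2dt+dW$, with $y_0=0$, $\cU=[-1,1]$, $\cS=\{0\}\times[-1,1]$ and $\cT=\{(0,\pm1)\}$. The feedback $u=-y_2$, saturated outside $\cS$, succeeds with positive probability. Any input that is constant on an initial interval leaves $\cS$ immediately, almost surely.

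\subsection{Limits of Set Erosion}
Erosion can cost first order on the simplest sets. Take $y=W$ in one dimension, $N=1$, $\cS=[-2,2]$, $\cT=\{1\le|y|\le2\}$, and an initial cell centered at $y_0=0$. The eroded target of \cite{source} lies in $\{|y|\ge1+\zeta/2\}$. For small $\zeta$, its certificate thus misses the success probability by at least
\[
\Pb\big(1\le\textstyle\max_{[0,T]}|W|<1+\zeta/2\big)\ge c\zeta .
\]
For general compact sets, it need not converge at all.

\begin{proposition}[Proof in Appendix \ref{app_ex}]\label{erode}
Let $n_s\ge2$, $y_0\in\operatorname{int}\cS\setminus\cT$ and $\epsilon>0$. There is a compact $\cS'$ with $\cT\subseteq\cS'\subseteq\cS$ such that replacing $\cS$ by $\cS'$ lowers the success probability of each controller by at most $\epsilon$, while the certificate $\tilde V_0(c_0)$ of \cite{source} for $(\cS',\cT)$ is zero on every grid.
\end{proposition}

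\section{Conclusion}\label{sec_concl}
When nondegenerate Brownian noise drives the states in the specification, the MPC and DP architecture admits a certificate with nearly second-order gridding error on all compact sets. With strict feasibility and a complete library, it approaches the continuous-time optimum with sampling error $O(\Delta^{1/2})$, which is the best uniform order. We do not know whether the logarithm in $\sigma$ is needed, or whether order one is sharp for $B_1=0$. Estimated kernels and numerical performance remain to be studied.

\appendices
\section{Proofs of Lemma \ref{girsanov} and Proposition \ref{feas}}\label{app_basic}
\begin{proof}[Proof of Lemma \ref{girsanov}]
Girsanov's theorem gives $\Pb'$, with relative entropy $\frac12\E\int_0^t\|b-b'\|^2\le\mu^2t/2$. The first bound is Pinsker's inequality. Relative entropy also dominates $\int(\sqrt{d\Pb}-\sqrt{d\Pb'})^2$. Hence $(\sqrt{\Pb(E)}-\sqrt{\Pb'(E)})^2\le\mu^2t/2$, which gives the second bound in both directions.
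\end{proof}

\begin{proof}[Proof of Proposition \ref{feas}]
The constraints involve only the inputs and $\hat z$, which is predicted exactly. The tail of a feasible solution is therefore feasible at the next sub-step. The minimizer is unique by strict convexity, and Borel in the data by the measurable maximum theorem.

The difference $z-\hat z$ is a sum of at most $N$ rounding errors, each propagated by some $e^{A_4s}$ with $s\le T$. Thus $\|z-\hat z\|\le r$, and $\hat z\in\cG\ominus\Ball_r$ implies $z\in\cG$. Finally, the controller reads only samples of $y$. Replacing $A_2z$ by $A_2\hat z$ through Lemma \ref{girsanov} therefore gives the law of the nominal closed loop, with $\mu=\|A_2\|r$.
\end{proof}

\section{Exit Time Estimates}\label{app_exit}
Let $(\cS,\cT)$ be regular, $D=\operatorname{int}\cS\setminus\cT$ and $\theta=\inf\{t\ge0:y(t)\notin D\}$. Let $y$ solve \eqref{ou} with a progressively measurable $v$ bounded by $C$, continued boundedly past its time interval when needed. On finite intervals, its law is equivalent to Wiener measure. Brownian motion crosses a smooth boundary immediately, and is almost surely off that boundary at a fixed positive time. Hence, for fixed $t>0$, almost surely
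\[
\mathsf U_t=\{\theta>t\},\qquad\mathsf R_t=\{\theta\le t,\ y(\theta)\in\cT\},\qquad\theta\ne t.
\]

Let $\eta_\rho(p)$ be the probability that Brownian motion from $p$ meets $D^c$ during $[0,\rho]$. It is nondecreasing in $\rho$, and the Markov property gives
\begin{equation}\label{heat}
P_s\eta_\rho\le\eta_{s+\rho}.
\end{equation}
The drift of $y$ is bounded before $\theta$. Removing it by Lemma \ref{girsanov} shows that, on $\{\theta>t\}$,
\begin{equation}\label{hazard}
\Pb(\theta\le t+\rho\mid\cF_t)\le2\eta_\rho(y(t))+C\rho,\qquad
\eta_\rho(y(t))\le2\Pb(\theta\le t+\rho\mid\cF_t)+C\rho.
\end{equation}
We also use a consequence of Pinsker's inequality for Gaussians with covariances $\Sigma,\Sigma'\succeq\lambda I$:
\begin{equation}\label{gauss}
\|\mathcal N(m,\Sigma)-\mathcal N(m',\Sigma')\|_{\rm TV}\le C\big(\lambda^{-1/2}\|m-m'\|+\lambda^{-1}\|\Sigma-\Sigma'\|\big).
\end{equation}

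The first estimate says that the exit time cannot concentrate.

\begin{lemma}\label{anti}
Let $v$ be a step drift and let $y(0)\in\cS$ be deterministic. For $t\in[\delta/2,\delta]$ and $\rho>0$,
\[
\Pb(t<\theta\le t+\rho)+\E[\one_{\theta>t}\,\eta_\rho(y(t))]\le C\rho/\delta.
\]
\end{lemma}
\begin{proof}
We may assume $\rho\le\delta$. Keep $v$ constant after $\delta$, and let $\Gamma(s,t)=\Pb(y([s,t])\subseteq D)$. For $s\in[\delta/4,\delta/2]$, the laws of $y(s)$ and $y(s+\rho)$ are within $C\rho/\delta$ in total variation by \eqref{gauss}. The functions $v(s+\cdot)$ and $v(s+\rho+\cdot)$ differ by at most $C\rho$. Lemma \ref{girsanov} thus gives $|\Gamma(s,t)-\Gamma(s+\rho,t+\rho)|\le C\rho/\delta$. Consequently,
\[
\Pb(t<\theta\le t+\rho)\le\Gamma(s,t)-\Gamma(s,t+\rho)
\le\Gamma(s+\rho,t+\rho)-\Gamma(s,t+\rho)+C\rho/\delta .
\]
Average over $s\in[\delta/4,\delta/2]$. The last difference integrates to at most $\rho$, since $0\le\Gamma\le1$. This bounds the first term of the claim. The second follows from \eqref{hazard}.
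\end{proof}

The second estimate concerns payoffs that vanish unless the path exits. Their sensitivity to the drift is controlled by the exit probability.

\begin{lemma}\label{sens}
Let $y(0)=p\in D$ and $0<h\le2$. For a Borel $\phi:\R^{n_s}\to[0,1]$, put
$F=\one_{\theta\le h}\big(\one_\cT(y(\theta))-\phi(y(h))\big)$.
If $\E_p^0$ refers to Brownian motion from $p$, then
\[
|\E F-\E_p^0F|\le C\sqrt h\,(\eta_{4h}(p)+h).
\]
\end{lemma}
\begin{proof}
Set $g_0=\phi$ and, for $t>0$,
\[
g_t(q)=\E_q^0[\one_{\theta\le t}\one_\cT(y(\theta))+\one_{\theta>t}\phi(y(t))],\qquad\psi_t=g_t-P_t\phi.
\]
Then $\psi_h(p)=\E_p^0F$ and $|\psi_t|\le\eta_t$. The function $\psi$ solves the heat equation in $D$. For $t>0$ it is continuous up to $\partial D$, where it equals $\one_\cT-P_t\phi$.

\emph{Gradient bound.} The Markov property gives $|g_{s+\rho}-P_\rho g_s|\le\eta_\rho$ everywhere. With $\rho_j=2^{-j}t$, telescoping yields, in $D$,
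\[
\psi_t=\sum_{j\ge1}P_{\rho_j}\big(g_{t-\rho_j}-P_{\rho_j}g_{t-2\rho_j}\big).
\]
Use $\|\nabla\varphi_\rho\|\le C\rho^{-1/2}\varphi_{2\rho}$ and \eqref{heat}. For $t\le h$, we obtain
\begin{equation}\label{grad}
\|\nabla\psi_t(q)\|\le C\sum_{j\ge1}\rho_j^{-1/2}\eta_{3\rho_j}(q)\le C\int_0^{3h}\rho^{-3/2}\eta_\rho(q)\,d\rho .
\end{equation}
Termwise differentiation is valid because $\eta_\rho$ is exponentially small in $1/\rho$ on compact subsets of $D$.

\emph{Before the exit.} For $\rho\le3h$, \eqref{hazard} gives
\[
\E\int_0^{\theta\wedge h}\eta_\rho(y(t))\,dt\le\int_0^h\big(2\Pb(t<\theta\le t+\rho)+C\rho\big)dt
\le2\rho\,\Pb(\theta\le4h)+C\rho h\le C\rho(\eta_{4h}(p)+h).
\]
Apply It\^o's formula to $\psi_{h-t}(y(t))$, stopped on compact subsets exhausting $[0,h)\times D$. The drift of $y$ is bounded in $D$ and $|\psi|\le1$. Bounded convergence and \eqref{grad} give
\[
\big|\E[\one_{\theta<h}\psi_{h-\theta}(y(\theta))]-\psi_h(p)\big|
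\le C\,\E\int_0^{\theta\wedge h}\|\nabla\psi_{h-t}(y(t))\|\,dt\le C\sqrt h(\eta_{4h}(p)+h).
\]

\emph{After the exit.} The remaining difference is
\[
\E F-\E[\one_{\theta<h}\psi_{h-\theta}(y(\theta))]=\E\big[\one_{\theta<h}\big(P_{h-\theta}\phi(y(\theta))-\phi(y(h))\big)\big].
\]
Condition on $\cF_\theta$ and put $s=h-\theta$. Removing $v$ changes the law of $y(h)$ by at most $C\sqrt h$. The resulting Gaussian has mean $y(\theta)+O(s)$ and covariance $sI+O(s^2)$, since $y(\theta)\in\cS$. By \eqref{gauss}, it is within $C\sqrt h$ of $\mathcal N(y(\theta),sI)$. The difference is thus at most $C\sqrt h\,\Pb(\theta<h)$ in absolute value, and \eqref{hazard} finishes the proof.
\end{proof}

\section{Proof of Lemma \ref{grid}}\label{app_grid}
With the drifts and terminal functions $\phi$ fixed, both expressions converge along \eqref{limit} by dominated convergence. We may thus assume that the pair is regular. We may also assume $\zeta^2\le\delta/2$, since both expressions are at most one. Let $\rho_l=2^l\zeta^2$ for $0\le l\le L$, where $\rho_L\in(\delta/4,\delta/2]$. Then $(L+1)\zeta^2/\delta\le C\sigma$. Let $\Omega$ be the union of the cells meeting $\cS$.

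Let $\kappa(p,q)$ be a transition density of the unstopped process \eqref{ou}, over an elapsed time in $[\rho_l,2\rho_l]$. It is Gaussian with covariance comparable to $\rho_lI$. Its mean is affine in $p$ with bounded Jacobian, and equals $p+O(\rho_l)$ on bounded sets. Differentiating gives a constant $c_1\ge1$ such that, for $\nu=1,2$,
\begin{equation}\label{kernel}
\|\nabla_p^\nu\kappa(p',q')\|+\|\nabla_q^\nu\kappa(p',q')\|\le C\rho_l^{-\nu/2}\varphi_{c_1\rho_l}(q-p)
\end{equation}
whenever $p\in\Omega$ and $\|p'-p\|_\infty,\|q'-q\|_\infty\le2\zeta$. The shifts are allowed because $\zeta^2\le\rho_l$. Put $\omega_l=\eta_{(c_1+1)\rho_l}+\rho_l$. By Lemma \ref{anti},
\begin{equation}\label{fomega}
\textstyle\int f\omega_l\le C\rho_l/\delta .
\end{equation}

\emph{Smoothing $g$.} For $g\in\mathcal V$, let $g(t,\cdot)$ be the same expectation for a process started at time $t$ and run until $\delta$. Define $g^l(p)=\E[g(\rho_l,y(\rho_l))\mid y(0)=p]$, which ignores exits before $\rho_l$. By the Markov property and \eqref{hazard},
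\[
|g-g^0|\le2\eta_{\rho_0}+C\rho_0,\qquad
(g^l-g^{l+1})(p)=\int\kappa(p,q)b_l(q)\,dq,\quad|b_l|\le2\eta_{\rho_l}+C\rho_l,
\]
where $\kappa$ is the density from time $0$ to $\rho_l$. The mean of a nonnegative function over a cell contained in $p+[-2\zeta,2\zeta]^{n_s}$ is at most $C$ times its $P_{\rho_0}$-average at $p$. By \eqref{heat}, therefore,
\begin{equation}\label{rough}
|g-g^0|(p)\text{ and the mean of }|g-g^0|\text{ over each such cell are at most }C\omega_0(p).
\end{equation}
For $p\in\Omega$ and $\|p'-p\|_\infty\le2\zeta$, \eqref{kernel} and \eqref{heat} give
\begin{equation}\label{gscale}
\|\nabla^\nu(g^l-g^{l+1})(p')\|\le C\rho_l^{-\nu/2}\omega_l(p),\qquad\|\nabla^\nu g^l(p')\|\le C\rho_l^{-\nu/2}.
\end{equation}

\emph{Smoothing $f$.} Let $f^l$ be the density of $y(\delta)$ on the event $\{\theta>\delta-\rho_l\}$. By \eqref{kernel},
\[
|f^l-\Pi f^l|(q)\le C\zeta\rho_l^{-1/2}\,\E\big[\one_{\theta>\delta-\rho_l}\,\varphi_{c_1\rho_l}(q-y(\delta-\rho_l))\big].
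\]
Together with \eqref{heat} and Lemma \ref{anti}, this gives
\begin{equation}\label{fweight}
\textstyle\int|f^l-\Pi f^l|\,\omega_l\le C\zeta\rho_l^{1/2}/\delta .
\end{equation}
By the strong Markov property, $f^{l+1}-f^l$ is a mixture of densities started at $y(\theta)\in\cS$, with elapsed times in $[\rho_l,2\rho_l]$. Its mass is at most $C\rho_l/\delta$ by Lemma \ref{anti}. The same lemma bounds the mass of $f^0-f$. Hence
\begin{equation}\label{fscale}
\|f^0-f\|_1\le C\zeta^2/\delta,\qquad
\|\nabla^\nu(f^{l+1}-f^l)\|_1\le C\rho_l^{1-\nu/2}/\delta,\qquad
\|\nabla^\nu f^L\|_1\le C\delta^{-\nu/2}.
\end{equation}

\emph{Part (a).} For a function $F$ and a family $G=(G_i)$, define the bilinear form
\[
\langle F,G\rangle=\sum_{\cH_i\subseteq\Omega}\int_{\cH_i}(F-\Pi F)(G_i-\Pi G_i).
\]
With $g=(g_i)$, the quantity to be bounded is
\[
\langle f,g\rangle=\langle f-f^0,g\rangle+\langle f^0,g-g^0\rangle
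+\sum_{l<L}\langle f^l,g^l-g^{l+1}\rangle+\sum_{l<L}\langle f^l-f^{l+1},g^{l+1}\rangle+\langle f^L,g^L\rangle .
\]
Each of these $2L+3$ terms is at most $C\zeta^2/\delta$ in absolute value. For the first, use \eqref{fscale}. For the second, use \eqref{rough} and \eqref{fweight}. In the first sum, \eqref{gscale} bounds the second factor by $C\zeta\rho_l^{-1/2}\omega_l$, and \eqref{fweight} applies. For the remaining terms, combine $\|F-\Pi F\|_1\le C\zeta\|\nabla F\|_1$ with \eqref{fscale} and the second bound in \eqref{gscale}.

\emph{Part (b).} Let $w_i(p)=\prod_j(1-|p_j-c_{i,j}|/\zeta)^+$ be the multilinear interpolation weights. The operator $\mathcal Ig(p)=\sum_iw_i(p)\Pi g(c_i)$ is positive, reproduces affine functions, and uses only values of $g$ in $p+[-2\zeta,2\zeta]^{n_s}$. Decompose $g=(g-g^0)+\sum_{l<L}(g^l-g^{l+1})+g^L$. Taylor's theorem, \eqref{rough} and \eqref{gscale} give, on $\Omega$ and for all $g\in\mathcal V$,
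\[
|g-\mathcal Ig|\le\omega:=C\sum_{l\le L}\frac{\zeta^2}{\rho_l}\omega_l+C\frac{\zeta^2}{\delta}.
\]
By \eqref{fomega}, $\int f\omega\le C\sigma$. With $m_i=\max_a\Pi g_a(c_i)\in[0,1]$, we have $\max_ag_a\le\sum_im_iw_i+\omega$. The expression in (b) is thus at most
\[
C\sigma+\sum_i\Big|\int f\,(w_i-\one_{\cH_i})\Big|.
\]
Each $w_i-\one_{\cH_i}$ is bounded by one, supported in a cube of side $2\zeta$, and orthogonal to affine functions. These cubes have bounded overlap. Applying the $L^1$ Poincar\'e inequality twice on each cube bounds the sum by $2\|f-f^0\|_1+C\zeta^2\|\nabla^2f^0\|_1$. This is at most $C\sigma$ by \eqref{fscale}.\qed

\section{Proof of Proposition \ref{sample}}\label{app_sample}
Integration by parts in the solution formula for \eqref{sysz} shows that any two inputs and their trajectories satisfy
\begin{equation}\label{primitive}
\sup_{t\le T}\|z(t)-z'(t)\|\le C\sup_{t\le T}\Big\|\int_0^t(u-u')\,ds\Big\|.
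\end{equation}
Fix an idle input $u^\circ\in\cU_\Delta$.

If $B_1=0$, let $u'=u^\circ$ on step $0$, and let $u'$ on step $k+1$ be the mean of $u$ over step $k$. By \eqref{primitive}, $\|z-z'\|\le C\Delta$. Lemma \ref{girsanov} replaces $A_2z$ by $A_2z'$ at a cost of $C\Delta$, which proves this case. We now prove the general bound with $\alpha=1/2$.

\emph{Encoding the constraint.} Assign to each input path a word $(a_0,\dots,a_{N-2})$, where the letter $a_k\in\cU_\Delta$ is nearest to the mean input over step $k$. Break ties by a fixed order. Let $\mathcal K$ be the finite set of words of input paths that keep $z$ in $\cG$. For a word $\ba$ of length at most $N-1$, let $d(\ba)$ be its least Hamming distance to a prefix, of the same length, of a word in $\mathcal K$. Put
\[
\chi(\ba)=(1-\sqrt\Delta\,d(\ba))^+.
\]
Appending a letter cannot increase $\chi$, and some letter leaves it unchanged.

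Let $\E_{x,b}$ refer to one step of \eqref{sys} from $x$ with constant input $b$. Set $\Phi_N=0$, and define
\begin{align*}
\Phi_k(x,\ba)&=\max_{b\in\cU_\Delta}\E_{x,b}\big[\one_{\mathsf R_\Delta}\chi(\ba b)+\one_{\mathsf U_\Delta}\Phi_{k+1}(x(\Delta),\ba b)\big],&&|\ba|=k-1,\ 1\le k<N,\\
\Psi_k(x,\ba)&=\E_{x,u^\circ}\big[\one_{\mathsf R_\Delta}\chi(\ba)+\one_{\mathsf U_\Delta}\Phi_{k+1}(x(\Delta),\ba)\big],&&|\ba|=k,\ 0\le k<N.
\end{align*}
Backward induction gives $0\le\Phi_k(x,\ba)\le\chi(\ba)$ and, with $d_H$ the Hamming distance,
\begin{equation}\label{lip}
|\Phi_k(y,z,\ba)-\Phi_k(y,z',\ba')|\le C\Delta^{-1/2}\|z-z'\|+\sqrt\Delta\,d_H(\ba,\ba').
\end{equation}
Indeed, by Lemma \ref{girsanov} the Lipschitz constants in $z$ obey $\Lambda_k\le e^{\|A_4\|\Delta}\Lambda_{k+1}+C\sqrt\Delta$. The constant for words is preserved because $\mathsf R_\Delta$ and $\mathsf U_\Delta$ are disjoint.

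Let $u'$ hold $u^\circ$ on step $0$ and a maximizing letter for $\Phi_k$ on each step $k\ge1$. A letter with $\chi(\ba b)=0$ has value zero, so we can always choose a maximizer with $\chi(\ba b)>0$. The final word then differs in fewer than $\Delta^{-1/2}$ places from the word of an input path $u^*$ that keeps $z$ in $\cG$. The mismatches contribute $C\sqrt\Delta$ to $\sup_t\|\int_0^t(u'-u^*)\|$. Averaging, rounding and delay contribute $C\Delta$. By \eqref{primitive}, $z'$ stays in $\cG\oplus\Ball_{C\sqrt\Delta}$. Since $\chi\le1$, the success probability of $u'$ is at least $\Psi_0(x(0),\emptyset)$.

\emph{Moving the idle step.} Assume $y_0\in D$, as otherwise the outcome does not depend on the input. We use a telescoping replacement argument in the style of Lindeberg. Along the given controller $u$, let $\ba_k=(a_0,\dots,a_{k-1})$. This word is $\cF_{t_k}$-measurable, and $\chi(\ba_k)=1$ almost surely. Define
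\[
Y_k=\E\big[\one_{\mathsf R_{t_k}}+\one_{\theta>t_k}\Psi_k(x(t_k),\ba_k)\big].
\]
Then $Y_0=\Psi_0(x(0),\emptyset)$. Also, $Y_{N-1}$ is the success probability when the input on the last step is replaced by $u^\circ$. By Lemma \ref{girsanov}, $\Pb(\mathsf R_T)\le Y_{N-1}+C\sqrt\Delta$.

Fix $k\le N-2$ and condition on $\cF_{t_k}$, with $\theta>t_k$. Drive the next two steps by the same noise and by either of two inputs:
\[
\text{I: first $u$, then $u^\circ$};\qquad\text{II: first $u^\circ$, then $a_k$}.
\]
In both cases $a_k$ is the letter of the original controller. It is $\cF_{t_{k+1}}$-measurable, so both inputs are adapted. For each trajectory, write $Z=\Phi_{k+2}(x(t_{k+2}),\ba_{k+1})$ and
\[
\Xi=Z+\one_{\theta\le t_{k+2}}\big(\one_\cT(y(\theta))-Z\big).
\]
The conditional mean of $\Xi^{\rm I}$ is the contribution of the current history to $Y_{k+1}$. The conditional mean of $\Xi^{\rm II}$ is at most $\Psi_k(x(t_k),\ba_k)$, because $a_k$ is a candidate in the maximum defining $\Phi_{k+1}$. We compare the two summands of $\Xi$ separately.

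The integrals of the two inputs differ by at most $\Delta^2$, and the state transition matrix over these steps is $I+O(\Delta)$. The final states therefore differ by an $\cF_{t_{k+1}}$-measurable vector of norm at most $C\Delta^2$. Given $\cF_{t_{k+1}}$, both final values of $y$ are Gaussian with the same covariance, which is at least $c\Delta I$. By \eqref{gauss} and \eqref{lip}, the conditional means of $Z^{\rm I}$ and $Z^{\rm II}$ differ by at most $C\Delta^{3/2}$.

In the second summand, replace $Z$ by $\phi(y(t_{k+2}))$, where $\phi(q)=\Phi_{k+2}(q,z(t_k),\ba_ku^\circ)$ is fixed by the conditioning. By \eqref{lip}, this changes the summand by at most $C\sqrt\Delta\,\one_{\theta\le t_{k+2}}$. Lemma \ref{sens}, applied conditionally with $h=2\Delta$, now compares both trajectories with the same Brownian expectation. Together with \eqref{hazard}, this yields
\[
Y_{k+1}-Y_k\le C\sqrt\Delta\;\E\big[\one_{\theta>t_k}\big(\eta_{8\Delta}(y(t_k))+\Delta\big)\big].
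\]
Finally, along the original controller, \eqref{hazard} gives
\[
\sum_k\E[\one_{\theta>t_k}\eta_{8\Delta}(y(t_k))]\le\sum_k\big(2\Pb(t_k<\theta\le t_k+8\Delta)+C\Delta\big)\le16+CT.
\]
Hence $\Pb(\mathsf R_T)\le\Psi_0(x(0),\emptyset)+C\sqrt\Delta$.\qed

\section{Proof of Theorem \ref{main}}\label{app_main}
Consider the nominal model under any adapted choice of commands $a_k$. Telescoping the quantities $\E[\one_{\mathsf R_{t_k}}+\one_{\mathsf U_{t_k}}\hat V_k(y(t_k),\hat z_k)]$ gives
\begin{equation}\label{tele}
\Pb(\mathsf R_T)=\E\,G_0(y_0,z_0,a_0)+\sum_{k=1}^{N-1}\E\big[\one_{\mathsf U_{t_k}}\big(G_k(y(t_k),\hat z_k,a_k)-\hat V_k(y(t_k),\hat z_k)\big)\big].
\end{equation}

\emph{Part (i).} Under $\pi$, the first term is $\hat V_0$. Conditioning at $t_{k-1}$ bounds the absolute value of the $k$th summand by $\beta_k$. Proposition \ref{feas} then gives feasibility and $|V_0-\hat V_0|\le\varepsilon$.

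Fix a node, command and cell $\cH_i$. The first MPC input is the same for all initial points in $\cH_i$. Later inputs do not use the initial offset within the cell. Hence $G_k(\cdot,\hat z,a)$ agrees on $\cH_i$ with some $g_i\in\mathcal V$, whose terminal function is the expected payoff from time $\delta$ onward. For $a=\pi_k$, we have $e_k=g_i-\Pi g_i$ on $\cH_i$.

In the definition of $\beta_k$, condition at the start of the last sub-step. The next node and the step drift are then fixed, so Lemma \ref{grid}(a) gives $\beta_k\le C\sigma$. For any other policy depending on step, cell and node, use $G_k-\hat V_k\le G_k-\Pi G_k$ in \eqref{tele}. The same conditioning and Proposition \ref{feas} bound its success probability by $\hat V_0+C(N\sigma+r)$.

\emph{Part (ii).} Feasibility gives $V_0\le V^\star$. By (i), it suffices to prove, for every feasible controller,
\begin{equation}\label{upper}
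\Pb(\mathsf R_T)\le\hat V_0+C(\Delta^\alpha+N\sigma+r).
\end{equation}
Along \eqref{limit}, the left side converges. So do the finitely many transition probabilities in \eqref{dp}, and hence $\hat V_0$. We may thus assume a regular pair and take $u'$ from Proposition \ref{sample}.

For $\lambda\in[0,1]$, average $(1-\lambda)u'+\lambda u^{\rm f}$ over each step and round to $\cU_\Delta$. The resulting input $u''$ is adapted, since $u'$ is constant on each step and $u^{\rm f}$ is deterministic. Let $\hat z$ be the path it generates in the definition of completeness. By \eqref{primitive} and the bound $r$ on the accumulated node roundings,
\[
\|\hat z-(1-\lambda)z'-\lambda z^{\rm f}\|\le C\Delta+r.
\]
By convexity, $\hat z$ is therefore within $C_1\Delta^\alpha+r$ of $\cG\ominus\Ball_{\lambda\gamma}$, for a constant $C_1$. Choose $\lambda=(C_1\Delta^\alpha+2r)/\gamma$. If this exceeds one, \eqref{upper} is trivial for a suitable $C$. Otherwise $\hat z$ stays in $\cG\ominus\Ball_r$, so $u''$ uses only hold commands of the library.

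The drifts $A_2z'+B_1u'$ and $A_2\hat z+B_1u''$ differ by at most $C(\Delta^\alpha+r)$. By Lemma \ref{girsanov}, at a cost of this order we may change the measure so that $y$ follows the nominal model under these commands.

For a hold command, $G_k(\cdot,\hat z,a)$ is a single element of $\mathcal V$ across all cells. Moreover, $\hat V_k\ge\max_a\Pi G_k$, with the maximum taken over the hold commands at the node. Conditioning at $t_k-\delta$, Lemma \ref{grid}(b) bounds each summand in \eqref{tele} by $C\sigma$. The first term is at most $\hat V_0$. This proves \eqref{upper}.\qed

\section{Proofs of Propositions \ref{lower} and \ref{erode}}\label{app_ex}
\begin{proof}[Proof of Proposition \ref{lower}]
Let $\ell=\sqrt\delta/K$ for a constant $K$ chosen below. Take $\cS=[-\ell,\ell]^2$ and $\cT=\{\pm\ell\}\times[-\ell,\ell]$. Rescale space by $\ell$ and time by $\ell^2$. The drift becomes $\ell u$, the first holding interval becomes $[0,K^2)$, and the horizon becomes $\ell^{-2}$.

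Let $\theta$ be the exit time from $(-1,1)^2$, and let $E=\{|y_1(\theta)|=1\}$. The exit time of $y_2$ bounds $\theta$, so $\theta$ has an exponential tail, uniformly over inputs. After extending the input past the horizon, the success probability is therefore $\Pb(E)+O(\ell^2)$.

For small $\ell$, Novikov's condition allows us to remove the drift up to $\theta$. Call the resulting measure $\Pb^0$. With $I=\int_0^\theta u\,dy_1$,
\[
\Pb(E)=\E^0\Big[\one_E\exp\Big(\ell I-\tfrac12\ell^2\textstyle\int_0^\theta u^2dt\Big)\Big]=\tfrac12+\ell\,\E^0[\one_EI]+O(\ell^2).
\]
The remainder is uniform in $u$, because $|u|\le1$ gives $\theta+|I|$ a uniformly bounded exponential moment.

For the feedback $u=y_1$, saturated outside the square, $I=(y_1(\theta)^2-\theta)/2$. Exchanging the coordinates shows that $\E^0[\one_E\theta]=\E^0\theta/2$. Hence
\[
\E^0[\one_EI]=c_*:=(1-\E^0\theta)/4.
\]
This is positive, since $\theta$ is the minimum of two independent, nonconstant exit times of mean one.

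Now let $u=u_0$ on $[0,K^2)$. The value $u_0$ is $\cF_0$-measurable, and so independent of the stopped path under $\Pb^0$. Reflection gives $\E^0[\one_Eu_0y_1(\theta)]=0$. By the It\^o isometry,
\[
|\E^0[\one_EI]|\le\big(\E^0|I-u_0y_1(\theta)|^2\big)^{1/2}\le2\big(\E^0(\theta-K^2)^+\big)^{1/2}.
\]
Fix $K$ so that this is at most $c_*/2$. The gap to the feedback is then at least $c_*\ell/2-O(\ell^2)\ge c\sqrt\delta$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{erode}]
Choose a closed ball about $y_0$ inside $\operatorname{int}\cS\setminus\cT$, and a dense sequence on its boundary $\Sigma$. Brownian motion does not hit points when $n_s\ge2$. For any $\epsilon'>0$, we can thus surround the points of the sequence by open balls, disjoint from $\cT$, whose union is hit by time $T$ with Brownian probability at most $\epsilon'$. Remove these balls from $\cS$ to obtain $\cS'$.

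The drift is bounded in $\cS$. By Girsanov's theorem and the Cauchy--Schwarz inequality, any controlled path hits a removed ball by time $T$, before leaving $\cS$, with probability at most $C\sqrt{\epsilon'}$. Choose $\epsilon'$ so that this is at most $\epsilon$.

Every erosion of $\cS'$ by a positive radius is disjoint from $\Sigma$. The initial cell is therefore either discarded or enclosed by $\Sigma$. From a retained cell enclosed by $\Sigma$, the absorbed process of \cite{source} can reach neither the target nor a retained cell outside $\Sigma$. The worst neighbor of a successor has value at most that of the successor. Backward induction gives value zero on all enclosed cells.
\end{proof}

\end{document}
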